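# Matching lower and upper bounds for gradient descent on convex functions with composite noise in gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient descent for an $L$-smooth convex function when the gradient error is at most $\alpha\|\nabla f\|+\delta$, with $0<\alpha<1$, and the starting point lies within distance $R$ of a minimizer. Put $c=\sqrt{1-\alpha^2}$. For $\delta=0$ and every constant step $0<h<2/((1+\alpha)L)$, we prove that the worst-case error after $N$ steps, over all dimensions, is of order exactly $LR^2/N^{c}$. Thus any fixed relative noise destroys the classical rate $LR^2/N$. For $0<\delta\le LR$, the best accuracy that early stopping can guarantee is of order $LR^2(\delta/LR)^{2c/(1+c)}$, whereas regularization gives $\delta R$. The constants depend only on $\alpha$ and $hL$. The lower bounds hold in polylogarithmic dimension for all rules with steps $O(1/L)$, adaptive or not, and up to a logarithmic factor for all monotone line searches. In a Hilbert space, arbitrarily small relative noise can send the iterates to infinity.

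## 1. Introduction

The problem under study is

$$\min_{x\in\mathcal H} f(x),\tag{1}$$

where $\mathcal H$ is $\mathbb R^n$ or a real Hilbert space. The objective is convex and $L$-smooth:

$$(\forall x,y)\quad 0\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le \frac L2\|y-x\|^2.\tag{2}$$

It has a minimizer $x^*$ with value $f^*$, and the starting point satisfies $\|x^0-x^*\|\le R$. Strong convexity and boundedness of sublevel sets are not assumed.

Following Vasin and Gasnikov [1], the method receives an estimate of the gradient with *composite noise*:

$$(\forall x)\quad\|\widetilde\nabla f(x)-\nabla f(x)\|\le\alpha\|\nabla f(x)\|+\delta,\qquad 0<\alpha<1,\quad\delta\ge0.\tag{3}$$

The case $\delta=0$ is the *relative noise* of Polyak [2]:

$$(\forall x)\quad\|\widetilde\nabla f(x)-\nabla f(x)\|\le\alpha\|\nabla f(x)\|.\tag{4}$$

Throughout the paper,

$$c=\sqrt{1-\alpha^2},\qquad N_\delta=\left(\frac{LR}{\delta}\right)^{\frac{2}{1+c}}\quad(N_0=\infty).\tag{5}$$

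The number $c$ is the cosine of the largest angle that (4) allows between $\widetilde\nabla f$ and $\nabla f$.

With exact gradients, gradient descent has error $O(LR^2/N)$. Under (4) with $\alpha<1/2$, this rate is recovered up to a logarithm in [1, Theorem 7.1], by running the method on a regularized objective. We ask whether the regularization can be removed from that theorem. It cannot, and we find the exact price of removing it: the exponent of $N$ drops from $1$ to $c$.

Section 2 motivates the question, Section 3 reviews earlier results, and Section 4 lists ours.

## 2. Motivation

### 2.1. Distance to the solution

The classical analysis relies on the fact that $\|x^k-x^*\|$ does not increase. It is observed in [1, Section 5] that this fails under relative noise, although $f$ still decreases. Monotonicity of $f$ gives only the bound $O(LD^2/N)$, where $D$ is the diameter of the initial sublevel set, and the ratio $D/R$ can be arbitrarily large.

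Accordingly, the bounds on $f(x^N)-f^*$ for convex functions in [1] use regularization, with a parameter that depends on $R$ and on the target accuracy. The experiments for convex functions in [1, Section 11.1] use the plain method. To analyze that method one has to find out how far the noise can carry the iterates along the level sets.

### 2.2. Variable preconditioning

The same question arises without any noise, through the following known observation (compare [3]).

**Proposition 2.1.** *A vector $g$ satisfies $\|g-p\|\le\alpha\|p\|$ if and only if $g=Pp$ for a self-adjoint operator $P$ with $(1-\alpha)I\preceq P\preceq(1+\alpha)I$.*

One direction is immediate. For the other, if $e=g-p\ne0$, take $P=I+\frac{\|e\|}{\|p\|}U$, where $U$ is the reflection (or the identity) that maps $p/\|p\|$ to $e/\|e\|$.

So our results also describe exact gradient descent with a preconditioner that changes arbitrarily within these bounds. In terms of $\chi=\frac{1+\alpha}{1-\alpha}$, the exponent is $c=\frac{2\sqrt\chi}{1+\chi}$.

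## 3. Related Work

### 3.1. Upper bounds under relative error

- Gradient descent converges linearly for strongly convex functions [2]. Tight rates were obtained by performance estimation in [4].
- For convex functions, Vernimmen and Glineur [5] identified the stability threshold $h=2/((1+\alpha)L)$. For constant steps below it they proved
$$\min_{k\le N}\|\nabla f(x^k)\|^2=O\big(L(f(x^0)-f^*)/N\big).$$
The one-step worst case is studied further in [6]. These results do not bound $f(x^N)-f^*$ in terms of $R$.
- Bounds on function values are available with bounded sublevel sets [7] or with a compact feasible set [8].
- Regularized gradient descent reaches accuracy $\varepsilon$ in $O\big(\frac{LR^2}{\varepsilon}\ln\frac{LR^2}{\varepsilon}\big)$ steps for $\alpha<1/2$ [1, Theorem 7.1]. This is extended to every $\alpha<1$ in [9, Theorem 2.4].
- A damped linear-coupling method from [10] needs
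$$O\left(\sqrt{\frac{LR^2}{(1-\alpha)\varepsilon}}+\frac{\alpha^2LR^2}{(1-\alpha)\varepsilon}\right)$$
steps.

### 3.2. Lower bounds

- With exact gradients and step $1/L$, the worst-case error of gradient descent is $LR^2/(4N+2)$ [11].
- Under (4), every linear-span method has worst-case error $\Omega\big(LR^2N^{-2(1-\arcsin(\alpha)/\pi)}\big)$ [12, Remark 4.2]. This exponent exceeds $1$ for every $\alpha<1$.
- Remark 2.1 of [12] reports a gap in the proof of [1, Theorem 10.1]. We do not use that theorem.

We know of no earlier lower bound larger in order than $LR^2/N$ for gradient descent with a stable constant step under (4).

### 3.3. Techniques

Our potential is a reweighted and corrected form of the classical potential $t(f-f^*)+\frac12\|x-x^*\|^2$; see [13]. Two interpolation inequalities are combined with a free multiplier, as in [5]. Balancing a decreasing error against a growing norm appears in the analysis of greedy approximation [14] and of AdaBoost [15]. Smoothed maxima of coordinates are standard hard functions [16].

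The new ingredients are the weights and correction terms of the potential, and an oracle and starting point for which the noisy dynamics can be followed exactly under arbitrary bounded steps.

## 4. Contribution

Let $h_k$ be the steps and let $t_N=1+L\sum_{k<N}h_k$.

- **Upper bound.** For arbitrary steps $0\le h_k\le H/L$ with $H<2/(1+\alpha)$, Theorems 5.1 and 5.2 give
$$f(x^N)-f^*\le C(\alpha,H)\left(\frac{LR^2}{t_N^{\,c}}+\frac{\delta^2t_N}{L}\right).$$

- **Matching lower bound.** For $\delta\le LR$ and $H\ge1$, Theorem 6.1 gives one instance on which all step sequences with $0\le h_k\le H/L$ satisfy
$$\min_{k\le N}f(x^k)-f^*\ge\frac{LR^2}{132H}\max\left\{\frac1{N^c},\left(\frac{\delta}{LR}\right)^{\frac{2c}{1+c}}\right\}.$$
So the relative component of the noise changes the *power* with which the absolute component enters the attainable accuracy. In the strongly convex bound [1, Theorem 5.2] it changes only a constant factor.

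- **Divergence.** In a Hilbert space, under relative noise and with steps at most $1/L$, the quantity $\|x^N-x^*\|^2$ can grow like $R^2t_N^{1-c}$, and no faster (Theorems 5.1 and 6.2).

- **Line search.** Up to a logarithm and a factor depending on $\alpha$, the lower bound holds for every rule that never increases $f$, with no bound on its steps (Theorem 7.1).

All proofs are in the Appendix.

## 5. Gradient descent

> **Algorithm 1. Gradient descent**
>
> **Input:** starting point $x^0$, number of steps $N$.
>
> **For** $k=0,\dots,N-1$: choose $h_k\ge0$ and set $x^{k+1}=x^k-h_k\widetilde\nabla f(x^k)$.
>
> **Output:** $x^N$.

The step $h_k$ may depend on any information, including exact values of $f$.

The exponent is easiest to see for the flow $\dot x=-g$, where $g=\widetilde\nabla f(x)$. Put $p=\nabla f(x)$ and assume $x^*=0$, $f^*=0$. By Lemma A.2, condition (4) is equivalent to

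$$\|g-cp\|^2\le2(1-c)\langle p,g\rangle.$$

Together with $f(x)\le\langle p,x\rangle$, this gives

$$\frac{d}{dt}\left[t^{c}\left(f(x)+\frac{\|x\|^2}{2t}\right)\right]\le-\frac{t^c}{2(1-c)}\left\|g-cp+\frac{1-c}{t}\,x\right\|^2\le0.\tag{6}$$

The next two theorems show that discretization costs nothing in the exponent, for steps up to the stability threshold.

**Theorem 5.1.** *Let $f$ satisfy (2) and let $\widetilde\nabla f$ satisfy the relative noise condition (4). Then Algorithm 1 with any steps $0\le h_k\le1/L$ satisfies*

$$f(x^N)-f^*\le\frac{2LR^2}{c\,t_N^{\,c}},\qquad\|x^N-x^*\|^2\le\frac{16}{c}R^2\,t_N^{1-c}.$$

**Theorem 5.2.** *Let $f$ satisfy (2), let $\widetilde\nabla f$ satisfy the composite noise condition (3), and let $1\le H<2/(1+\alpha)$. Then Algorithm 1 with any steps $0\le h_k\le H/L$ satisfies*

$$f(x^N)-f^*\le C\left(\frac{LR^2}{t_N^{\,c}}+\frac{\delta^2t_N}{L}\right),$$

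*where $C$ depends only on $\alpha$ and $H$. For $\alpha\le1/2$ and $H=1$, the constant $C$ is absolute.*

**Remark 5.1 (early stopping).** Let $\delta\le LR$, $N\ge1$ and $K=\min\{N,N_\delta\}$. Take a constant step $0<h<2/((1+\alpha)L)$ and stop at $k=\lfloor K\rfloor$. Then $\min\{1,hL\}K\le t_k\le3K$ and $\delta^2/L\le LR^2K^{-1-c}$. Hence

$$f(x^k)-f^*=O\big(LR^2/K^c\big),$$

with a constant depending only on $\alpha$ and $hL$.

**Remark 5.2.** The growing term in Theorem 5.2 is necessary. For $0<\delta\le LR$, take

$$f(x)=\max_{|p|\le\delta/2}\left\{px-\frac{p^2}{2L}\right\}\ \text{ on }\mathbb R,\qquad\widetilde\nabla f\equiv-\frac\delta2,\qquad x^0=R.$$

Then (3) holds and $f(x^N)-f^*\ge\frac\delta2x^N-\frac{\delta^2}{8L}\ge\frac{\delta^2t_N}{4L}$.

## 6. Lower Bounds

Inequality (6) suggests the worst oracle: $g\approx cp-\frac{1-c}{t}x$. It shortens the gradient and adds a push away from the minimizer. We use an oracle of this kind for a smoothed maximum norm. The gradient part lowers the largest coordinates, while the error inflates all of them.

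**Theorem 6.1.** *Let $0<\alpha<1$, $L,R>0$, $0\le\delta\le LR$ and $H\ge1$. Let $N\in\{1,2,\dots,\infty\}$ be such that $K=\min\{N,N_\delta\}$ is finite. There exist*

- *a dimension $n\le\alpha^2\ln^2(2K)+2$,*
- *a function $f$ on $\mathbb R^n$ satisfying (2), and a point $x^0$ with $\|x^0-x^*\|\le R$,*
- *a map $\widetilde\nabla f$ satisfying (3),*

*such that Algorithm 1 with any steps $0\le h_k\le H/L$ satisfies*

$$f(x^k)-f^*\ge\frac{LR^2}{132\,H\,K^{c}}\qquad\text{for all }k\le N.$$

The instance is fixed before the steps are chosen. For $\delta>0$ and $N=\infty$ the bound covers every iterate, so no stopping rule improves on it.

**Remark 6.1.** Fix a constant step $0<h<2/((1+\alpha)L)$ and let $\delta\le LR$. Theorems 5.2 and 6.1, with Remarks 5.1 and 5.2, determine the worst case over all instances:

$$\sup\big(f(x^N)-f^*\big)=\Theta\left(\frac{LR^2}{N^c}+\frac{\delta^2N}{L}\right),$$

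$$\sup\min_{k\le N}\big(f(x^k)-f^*\big)=\Theta\left(\frac{LR^2}{N^c}+LR^2\Big(\frac{\delta}{LR}\Big)^{\frac{2c}{1+c}}\right).$$

The constants depend only on $\alpha$ and $hL$, and they are absolute for $\alpha\le1/2$ and $h=1/L$. Since $\alpha^2/2\le1-c\le\alpha^2$, in the latter case the rate $O(LR^2/N)$ survives relative noise if and only if $\alpha=O(1/\sqrt{\ln N})$.

In infinite dimension one instance serves all horizons.

**Theorem 6.2.** *Let $0<\alpha<1$ and $L,R>0$. On $\mathcal H=L^2(0,\infty)$ there exist a function $f$ satisfying (2) with a unique minimizer $x^*$, a point $x^0$ with $\|x^0-x^*\|\le R$, and a map $\widetilde\nabla f$ satisfying (4), such that Algorithm 1 with any steps $0\le h_k\le1/L$ satisfies, for all $k$,*

$$f(x^k)-f^*\ge\frac{1-c}{5}\cdot\frac{LR^2}{t_k^{\,c}},\qquad\|x^k-x^*\|^2\ge\frac{c(1-c)}5R^2\,t_k^{1-c}.$$

*In particular, $\|x^k\|\to\infty$ whenever $\sum_kh_k=\infty$.*

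## 7. Adaptiveness

The backtracking methods [1, Algorithm 3] and [9, Algorithm 1] take steps of size at most $1/(4L_0)$, where $L_0$ is the initial estimate of smoothness. Theorem 6.1 applies to them with $H=\max\{1,L/(4L_0)\}$.

Exact line search and the Wolfe rule have no a priori bound on the step. However, a small part of the noise budget suffices to make every long step increase the objective.

**Theorem 7.1.** *Let $\alpha,L,R,\delta,N,K$ be as in Theorem 6.1. There is an instance satisfying (2), (3) and $\|x^0-x^*\|\le R$, in dimension at most $\alpha^2\ln^2(2K)+3$, with the following property. Every run of Algorithm 1 in which $f(x^{k+1})\le f(x^k)$ for all $k$ satisfies*

$$f(x^k)-f^*\ge\frac{\alpha^2c}{440}\cdot\frac{LR^2}{K^c\ln(eK)}\qquad\text{for all }k\le N.$$

**Remark 7.1.** For $\delta=0$, every search direction in this theorem makes an angle of at most $\arcsin\alpha$ with $-\nabla f$. So the classical angle condition, with any fixed positive angle and even with exact line search, does not give a dimension-free rate $O(LR^2/N)$.

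**Remark 7.2.** Our lower bounds concern the iterates of Algorithm 1. They do not cover momentum, or step rules that are both unbounded and non-monotone. We do not know whether the logarithm in Theorem 7.1 is necessary.

## 8. Regularization

We compare these bounds with gradient descent on $f_\mu(x)=f(x)+\frac\mu2\|x-x^0\|^2$, which uses the estimate $\widetilde\nabla f(x)+\mu(x-x^0)$.

The proof of [9, Lemma B.3] shows that $\|\nabla f(x)\|\le\|\nabla f_\mu(x)\|+\mu R$. Hence this estimate satisfies (3) for $f_\mu$, with parameters $\alpha$ and $\delta'=\delta+\alpha\mu R$. By [1, Theorem 5.2], the step $\frac{1}{4(L+\mu)}\big(\frac{1-\alpha}{1+\alpha}\big)^{3/2}$ gives

$$\limsup_{N\to\infty}\big(f_\mu(x^N)-\min f_\mu\big)\le\frac32\cdot\frac{1+\alpha}{(1-\alpha)^3}\cdot\frac{\delta'^2}{\mu}.$$

Also $f-f^*\le f_\mu-\min f_\mu+\mu R^2/2$. For $\delta>0$, the choice $\mu=\delta/R$ therefore gives a limiting error of at most $13\,\delta R/(1-\alpha)^3$.

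For fixed $\alpha\in(0,1)$, the worst-case comparison is as follows.

| | Plain, stable constant step | Regularized [1, 9] |
|---|---|---|
| Steps to accuracy $\varepsilon$, for $\delta=0$ | $\Theta\big((LR^2/\varepsilon)^{1/c}\big)$ | $O\big(\frac{LR^2}{\varepsilon}\ln\frac{LR^2}{\varepsilon}\big)$ |
| Attainable accuracy, for $0<\delta\le LR$ | $\Theta\big(\delta R\,(LR/\delta)^{\frac{1-c}{1+c}}\big)$ | $O(\delta R)$ |

For example, at $\alpha=\sqrt3/2$ the plain method needs order $\varepsilon^{-2}$ steps and can stall at an error of order $\delta^{2/3}$.

## Appendix A. Auxiliary lemmas

**Lemma A.1** ([17, Theorem 2.1.5]; the proof holds in any Hilbert space). *If $f$ satisfies (2) with $L=1$, then $\nabla f$ is $1$-Lipschitz and, for all $x,y$,*

$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\|\nabla f(x)-\nabla f(y)\|^2,$$

$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\|\nabla f(x)-\nabla f(y)\|^2.$$

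**Lemma A.2.** *The inequality $\|g-p\|\le\alpha\|p\|$ holds if and only if $\|g-cp\|^2\le2(1-c)\langle p,g\rangle$.*

*Proof.* Both $\alpha^2\|p\|^2-\|g-p\|^2$ and $2(1-c)\langle p,g\rangle-\|g-cp\|^2$ equal $2\langle p,g\rangle-\|g\|^2-c^2\|p\|^2$. ∎

**Lemma A.3.** *Let $1\le H<2/(1+\alpha)$. Put $\beta=1$ if $H=1$, and $\beta=2/(1+\alpha-c)$ otherwise. Then*

$$\beta\ge H,\qquad(1-c)\beta\le1,\qquad H(1+c\beta)\le2\beta-(1-c)\beta^2.$$

*Proof.* The case $H=1$ is immediate. Otherwise the first inequality is clear, and the second follows from $1-c\le\alpha$. The identity $(1+\alpha-c)^2=2(1+\alpha)(1-c)$ gives $(1-c)\beta^2=2/(1+\alpha)$. Since $(1+\alpha)\beta=2+c\beta$, we obtain

$$2\beta-(1-c)\beta^2=\frac{2}{1+\alpha}(1+c\beta)\ge H(1+c\beta).\qquad∎$$

## Appendix B. Gradient descent missing proofs

After a translation, and after replacing $(f,\widetilde\nabla f,\delta,h_k)$ by $(f/L,\widetilde\nabla f/L,\delta/L,Lh_k)$, we may assume $L=1$, $x^*=0$ and $f^*=0$. Zero steps change nothing, so we assume $0<h_k\le H<2$.

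Write $f_k=f(x^k)$ and $p_k=\nabla f(x^k)$. With $\beta$ from Lemma A.3, define

$$F_k=f_k+\frac{c\beta}2\|p_k\|^2,\qquad z_k=x^k-(1-c)\beta p_k,$$

$$\Phi_k=F_k+\frac{\|z_k\|^2}{2t_k},\qquad V_k=t_k^{\,c}\,\Phi_k.$$

Lemma A.1 gives $\langle p_0,x^0\rangle\ge\|p_0\|^2$. Hence $\|p_0\|\le R$ and, since $(1-c)\beta\le1$, also $\|z_0\|\le R$. With $f_0\le R^2/2$ we get

$$V_0\le\left(1+\frac\beta2\right)R^2.\tag{7}$$

In the next two lemmas we omit the index $k$ and mark the index $k+1$ by a plus sign. We write $\tilde g=\widetilde\nabla f(x)$.

**Lemma B.1.** *Let $\omega=(1+\alpha)\big(1-\frac{H(1+\alpha)}2\big)$, so that $0<\omega\le c^2/2$. Then*

$$f-f^+\ge h\big(\omega\|p\|^2-\delta\|p\|-\delta^2\big)\ge h\left(\frac\omega2\|p\|^2-\frac{\delta^2}\omega\right).$$

*Proof.* Put $\xi=\tilde g-p$. By (2),

$$\frac{f-f^+}{h}\ge\langle p,\tilde g\rangle-\frac H2\|\tilde g\|^2=\Big(1-\frac H2\Big)\|p\|^2-(H-1)\langle p,\xi\rangle-\frac H2\|\xi\|^2.$$

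Since $\|\xi\|\le\alpha\|p\|+\delta$, the right side is at least

$$\omega\|p\|^2-\big(H(1+\alpha)-1\big)\delta\|p\|-\frac H2\delta^2.$$

This gives the first inequality, because $H(1+\alpha)<2$. The second follows from $\delta\|p\|\le\frac\omega2\|p\|^2+\frac{\delta^2}{2\omega}$ and $\omega\le\frac12$. ∎

**Lemma B.2.** *Each step satisfies*

$$V^+\le V+c\left(\beta-\tfrac12\right)h\|p\|^2+h\delta\Big(t^{c-1}\|z\|+10\beta\,t^c(\|p\|+\delta)\Big).$$

*Proof.* Splitting the error vector into two parallel parts, write $\tilde g=g+\zeta$ with $\|g-p\|\le\alpha\|p\|$ and $\|\zeta\|\le\delta$. Put

$$d=p^+-p,\qquad r=g-cp,\qquad w=hr+(1-c)\beta d,\qquad E=-\langle hp+\beta d,\zeta\rangle.$$

*Decrease of $F$.* Lemma A.1 gives

$$f-f^+\ge h\langle p+d,\tilde g\rangle+\tfrac12\|d\|^2,\qquad0\ge h\langle d,\tilde g\rangle+\|d\|^2.$$

Add the second inequality, multiplied by $\beta/h-1\ge0$, to the first:

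$$f-f^+\ge\langle hp+\beta d,\tilde g\rangle+\Big(\frac\beta h-\frac12\Big)\|d\|^2.$$

Now use $\|p^+\|^2-\|p\|^2=2\langle p,d\rangle+\|d\|^2$, and then Lemmas A.2 and A.3:

$$\begin{aligned}F-F^++E&\ge h\langle p,g\rangle+\beta\langle d,r\rangle+\Big(\frac\beta h-\frac{1+c\beta}2\Big)\|d\|^2\\&\ge\frac{h\|r\|^2}{2(1-c)}+\beta\langle d,r\rangle+\frac{(1-c)\beta^2}{2h}\|d\|^2=\frac{\|w\|^2}{2(1-c)h}.\end{aligned}\tag{8}$$

*Growth of $z$.* By definition, $z^+=(z-chp-h\zeta)-w$. Put $s=t+ch$, so that $t^+=s+(1-c)h$. Convexity of the squared norm gives

$$\frac{\|z^+\|^2}{t^+}\le\frac{\|z-chp-h\zeta\|^2}{s}+\frac{\|w\|^2}{(1-c)h}.$$

Combining this with (8) and expanding the square, we obtain

$$\begin{aligned}s\Phi^+&\le sF+sE+\tfrac12\|z-chp-h\zeta\|^2\\&\le t\Phi+ch\Big(F-\langle p,z\rangle+\frac{ch}2\|p\|^2\Big)+sE+h\delta\big(\|z\|+h\|p\|+h\delta\big).\end{aligned}$$

*Remaining terms.* Lemma A.1 gives $f\le\langle p,x\rangle-\frac12\|p\|^2$. Since $h\le\beta$,

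$$F-\langle p,z\rangle+\frac{ch}2\|p\|^2\le\Big(-\frac12+\frac{c\beta}2+(1-c)\beta+\frac{c\beta}2\Big)\|p\|^2=\Big(\beta-\frac12\Big)\|p\|^2.$$

Next, $\|d\|\le h\|\tilde g\|\le h(2\|p\|+\delta)$, so $|E|\le3\beta h\delta(\|p\|+\delta)$. Using $s\le3t$ and $h\le\beta t$, we arrive at

$$s\Phi^+\le t\Phi+c\left(\beta-\tfrac12\right)h\|p\|^2+h\delta\big(\|z\|+10\beta t(\|p\|+\delta)\big).$$

Concavity gives $(t+h)^c\le t^{c-1}s$, and therefore $V^+\le t^{c-1}s\Phi^+$. Multiplying the last display by $t^{c-1}\le1$ finishes the proof. ∎

**Proof of Theorem 5.1.** Here $\delta=0$, $H=\beta=1$ and $\omega=c^2/2$. The first inequality of Lemma B.1 gives

$$\sum_kh_k\|p_k\|^2\le\frac{2f_0}{c^2}\le\frac{R^2}{c^2}.$$

By (7) and Lemma B.2,

$$V_N\le\frac32R^2+\frac{R^2}{2c}\le\frac{2R^2}c.$$

The first claim follows from $f_N\le t_N^{-c}V_N$. For the second, use $\|x^N\|\le\|z_N\|+\|p_N\|$, together with $\|z_N\|^2\le2t_N^{1-c}V_N$ and $\|p_N\|^2\le2f_N\le2t_N^{1-c}V_N$. ∎

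**Proof of Theorem 5.2.** The sign $\lesssim$ hides factors that depend only on upper bounds for $\beta$ and $1/\omega$. For $\alpha\le1/2$ and $H=1$ we have $\beta=1$ and $\omega\ge3/8$, so these factors are absolute. Unless indicated, sums run over $0\le k<N$. Put

$$T=t_N,\qquad M=\max_{k\le N}V_k,\qquad D=\delta\,T^{(1+c)/2}.$$

For $k\le N$ we have $f_k\le Mt_k^{-c}$ and $\|z_k\|^2\le2Mt_k^{1-c}$. Summing Lemma B.2 and using (7),

$$M\lesssim R^2+\sum h_k\|p_k\|^2+\delta\sqrt M\sum h_kt_k^{(c-1)/2}+\delta\sum h_kt_k^c\|p_k\|+D^2.\tag{9}$$

By Lemma B.1, the first sum is $\lesssim R^2+\delta^2T\le R^2+D^2$. Since $t_{k+1}\le3t_k$, the second sum is at most

$$\sqrt3\int_1^Tt^{(c-1)/2}\,dt\le2\sqrt3\,T^{(1+c)/2}.$$

For the third sum, summation by parts gives

$$\sum t_k^{2c}(f_k-f_{k+1})\le f_0+\sum_{k=1}^{N-1}\big(t_k^{2c}-t_{k-1}^{2c}\big)f_k\le M+2M\sum_{k=1}^{N-1}\big(t_k^c-t_{k-1}^c\big)\le2MT^c.$$

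Lemma B.1 then yields $\sum h_kt_k^{2c}\|p_k\|^2\lesssim MT^c+\delta^2T^{1+2c}$. By the Cauchy–Schwarz inequality,

$$\delta\sum h_kt_k^c\|p_k\|\lesssim\delta\sqrt T\sqrt{MT^c+\delta^2T^{1+2c}}\le D\sqrt M+D^2.$$

Thus (9) becomes $M\lesssim R^2+D^2+D\sqrt M$, which implies $M\lesssim R^2+D^2$. Finally,

$$f_N\le MT^{-c}\lesssim R^2T^{-c}+\delta^2T.\qquad∎$$

## Appendix C. Lower bounds missing proofs

We work in $\mathcal H=L^2(\Omega,\nu)$ with a profile $a:\Omega\to(0,1]$. Write $S(r)=\nu\{a\ge r\}$ and $\ell_*=\inf a$. The signs $\wedge$ and $\vee$ denote minimum and maximum. Two choices are used.

**(I) Infinite case.** Let $\Omega=(0,\infty)$ with Lebesgue measure, and let $a(s)=1\wedge s^{-1/(1+c)}$. Here $\ell_*=0$, and we put $q=1$.

**(F) Finite case.** Given a real number $K\ge1$, put

$$B=\min\Big\{2K,\frac1{1-c}\Big\},\qquad\ell_*=\frac B{2K},\qquad W=2B\,\ell_*^{-(1+c)},\qquad J=\big\lceil\alpha^2\ln^2\ell_*\big\rceil.$$

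Let $q=\ell_*^{-(1+c)/J}$ if $J\ge1$. If $J=0$, which means $\ell_*=1$, let $q=1$. Define

$$\Omega=\{0,\dots,J\},\qquad a(j)=q^{-j/(1+c)},\qquad\nu\{0,\dots,j\}=q^j\ \ (j<J),\qquad\nu(\Omega)=W.$$

All atoms have positive mass, so $\mathcal H$ is isometric to Euclidean $\mathbb R^{J+1}$. Note that $S(r)=W$ for all real $r\le\ell_*$.

In both cases $S(1)\ge1$ and

$$q^{-1}r^{-(1+c)}\le S(r)\le r^{-(1+c)}\qquad(\ell_*<r\le1).\tag{10}$$

In case (F) we also have $W\ell_*^2\le\frac2{1-c}\ell_*^{1-c}$. Hence, in both cases,

$$\|a\wedge\ell\|^2=\int_0^\ell2rS(r)\,dr\le\frac{2}{1-c}\,\ell^{1-c}\qquad(\ell_*\le\ell\le1).\tag{11}$$

**The function.** Let $Q=\{p\in\mathcal H:\int|p|\,d\nu\le1\}$, which is closed and convex, and let

$$f(x)=\max_{p\in Q}\Big\{\langle p,x\rangle-\frac12\|p\|^2\Big\}.$$

This function is convex and its gradient is the projection onto $Q$, so it satisfies (2) with $L=1$. The projection vanishes only at the origin. Thus $x^*=0$ is the unique minimizer and $f^*=0$.

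Call $x\in\mathcal H$ a *state with parameters* $(\Lambda,\ell)$, where $\Lambda>0$ and $0<\ell\le1$, if

$$x=\Lambda(a\wedge\ell)+p,\qquad p\ge0,\qquad\int p\,d\nu=1,\qquad p=0\text{ on }\{a<\ell\}.\tag{12}$$

The starting point is the state $x^0=a+\mathbf 1_{\{a=1\}}/S(1)$, with parameters $(1,1)$. It satisfies $\|x^0\|^2\le\|a\|^2+3$.

**Lemma C.1.** *At a state (12), $\nabla f(x)=p$ and $f(x)\ge\Lambda\ell$.*

*Proof.* Let $v=x-p$. Then $0\le v\le\Lambda\ell$, with $v=\Lambda\ell$ wherever $p\ne0$. For every $p'\in Q$ this gives $\langle v,p'\rangle\le\Lambda\ell=\langle v,p\rangle$. So $p$ is the projection of $x$ onto $Q$, and $f(x)=\Lambda\ell+\frac12\|p\|^2$. ∎

**The oracles.** At a state (12), define

$$G_0(x)=\begin{cases}cp-c(1-c)\ell^c\,(a\wedge\ell),&\ell>\ell_*,\\ cp,&\ell\le\ell_*.\end{cases}$$

At all other points put $G_0=\nabla f$.

This map is well defined. By Lemma C.1, the point $x$ determines $p$ and $v=x-p$. The function $v$ is constant exactly when $\ell\le\ell_*$. Otherwise $\Lambda=\operatorname{ess\,sup}(v/a)$ and $\Lambda\ell=\operatorname{ess\,sup}v$.

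In case (F), let $u=\mathbf 1/W$ be the uniform density. Define $G_1(x)=c(p-u)$ at states with $\ell\le\ell_*$, and $G_1=G_0$ elsewhere.

**Lemma C.2.** *The map $G_0$ satisfies (4), and $G_1$ satisfies (3) with $\delta=W^{-1/2}$. Both satisfy $\langle\nabla f,G_i\rangle\le\|\nabla f\|^2$ everywhere.*

*Proof.* Consider a state with $\ell>\ell_*$ and put $g=G_0(x)$. The Cauchy–Schwarz inequality and (10) give $\|p\|^2\ge1/S(\ell)\ge\ell^{1+c}$. Therefore

$$\langle p,g\rangle=c\|p\|^2-c(1-c)\ell^{1+c}\ge c^2\ell^{1+c}.$$

By (11),

$$\|g-cp\|^2\le2(1-c)c^2\ell^{1+c}\le2(1-c)\langle p,g\rangle,$$

and Lemma A.2 gives (4).

At a state with $\ell\le\ell_*$, the error of $G_0$ is $(1-c)\|p\|\le\alpha\|p\|$, and $\|G_1-G_0\|\le\|u\|=W^{-1/2}$. The last claim holds because at every state $p\ge0$ and $G_i\le cp$ pointwise. ∎

**Lemma C.3.** *Let $x$ be a state with parameters $(\Lambda,\ell)$, and let $0\le h\le1$. Define $\Lambda^+$ and the real number $\ell^+\le\ell$ by*

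$$\Lambda^+=\Lambda+hc(1-c)\ell^c\,\mathbf 1_{\ell>\ell_*},\qquad\Lambda^+\int_{\ell^+}^\ell S(r)\,dr=ch.\tag{13}$$

1. *If $\ell^+>0$, then $x-hG_0(x)$ is a state with parameters $(\Lambda^+,\ell^+)$. In case (I) one always has $\ell^+>0$.*
2. *Let $\gamma=(1-c)/q$. If $(\Lambda,\ell)$ satisfies*
$$\Lambda\ge(\ell\vee\ell_*)^{-\gamma},\tag{14}$$
*then so does $(\Lambda^+,\ell^+)$.*

*Proof.* Equation (13) has a unique solution $\ell^+$. In case (F) this is because $S>0$ on $(-\infty,1]$ and $S=W$ on $(-\infty,\ell_*]$. In case (I) it is because $S$ is not integrable at $0$, which also gives $\ell^+>0$.

1. We have $x-hG_0(x)=\Lambda^+(a\wedge\ell)+(1-ch)p=\Lambda^+(a\wedge\ell^+)+p^+$, where
$$p^+=(1-ch)p+\Lambda^+\big(a\wedge\ell-a\wedge\ell^+\big).$$
This function is nonnegative and vanishes on $\{a<\ell^+\}$. Its integral is $1-ch+\Lambda^+\int_{\ell^+}^\ell S=1$.

2. If $\ell\le\ell_*$, neither side of (14) changes. Otherwise put $\lambda=\ell^+\vee\ell_*>0$. By (10) and (13),
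$$ch\ge\frac{\Lambda^+}q\int_\lambda^\ell r^{-1-c}\,dr\ge\frac{\Lambda^+}{q\,\ell^c}\ln\frac\ell\lambda.$$
Consequently
$$\ln\frac{\Lambda^+}\Lambda\ge\frac{\Lambda^+-\Lambda}{\Lambda^+}=\frac{ch(1-c)\ell^c}{\Lambda^+}\ge\gamma\ln\frac\ell\lambda,$$
so $\Lambda^+\lambda^\gamma\ge\Lambda\ell^\gamma\ge1$. ∎

The starting parameters $(1,1)$ satisfy (14).

**Scaling.** For $L,\rho>0$, replace $f$, $G_i$ and $x^0$ by

$$L\rho^2f(\cdot/\rho),\qquad L\rho\,G_i(\cdot/\rho),\qquad\rho x^0.\tag{15}$$

The new function is $L$-smooth. The relative noise level is unchanged and the absolute level is multiplied by $L\rho$. A step $h$ for the scaled instance corresponds to the step $Lh$ for the original one.

**Lemma C.4.** *Let $0<\alpha<1$, $L,R>0$ and $K\ge1$. In dimension at most $\alpha^2\ln^2(2K)+2$ there exist $f$ satisfying (2), $x^0$ with $\|x^0-x^*\|\le R$, and maps $G_0,G_1$ with $\langle\nabla f,G_i\rangle\le\|\nabla f\|^2$, such that the following holds for any steps $0\le h_k\le1/L$.*

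1. *The map $G_0$ satisfies (4), and its iterates obey $f(x^k)-f^*\ge LR^2/(132K^c)$ for all $k\le K$.*
2. *The map $G_1$ satisfies (3) with $\delta=LRK^{-(1+c)/2}$, and its iterates obey the same bound for all $k$.*

*Proof.* Use case (F), first without scaling. Since $1\le1/\ell_*\le2K$, the dimension $J+1$ is as claimed.

Put $m=\Lambda\ell$ and $m_*=\ell_*^{1-\gamma}\le1$. We have $1-\gamma=c+(1-c)(1-1/q)$. If $J\ge1$, then $1-1/q\le\ln q$ gives

$$(1-c)\Big(1-\frac1q\Big)\ln\frac1{\ell_*}\le\frac{(1-c)(1+c)\ln^2\ell_*}{J}\le1.$$

Thus $m_*\ge\ell_*^c/e$, which is also true for $J=0$. Since $K/W=\ell_*^c/4$,

$$m_*-\frac KW\ge\frac{\ell_*^c}9>0.\tag{16}$$

Consider a step with $G_0$ from a state satisfying (14), and put $m^+=\Lambda^+\ell^+$. By Lemma C.3, the new parameters satisfy (14). There are two cases.

- If $\ell^+>\ell_*$, then $m^+\ge(\ell^+)^{1-\gamma}\ge m_*$.
- If $\ell^+\le\ell_*$, then (13) gives $\Lambda^+W\big((\ell\wedge\ell_*)-\ell^+\big)\le1$. Also $\Lambda^+\ell\ge m$, and $\Lambda^+\ell_*\ge m_*$ by (14). Hence $m^+\ge(m\wedge m_*)-1/W$.

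Initially $m_0=1\ge m_*$. By induction, for $k\le K$ the iterate $x^k$ produced by $G_0$ is a state with $m_k\ge m_*-k/W$. At each step, (16) supplies the condition $\ell^+>0$ required by Lemma C.3.

The run with $G_1$ is the same until the first state with $\ell\le\ell_*$. Before that state $m\ge m_*$, and at that state $m\ge m_*-1/W$. From then on,

$$x-hG_1(x)=\Lambda(a\wedge\ell)+(1-ch)p+chu$$

is a state with the same parameters, because $\{a\ge\ell\}=\Omega$. So $m_k\ge m_*-1/W$ for all $k$.

In both cases, Lemma C.1 and (16) give $f(x^k)\ge\ell_*^c/9$ in the stated range of $k$.

It remains to scale. If $B=1/(1-c)$, then $\|a\|^2\le2B$ by (11). Otherwise $\ell_*=1$ and $\|a\|^2=W=2B$. Hence $\|x^0\|^2\le5B$, and we apply (15) with $\rho=R/\sqrt{5B}$. Since $B^{1-c}\le(1-c)^{-(1-c)}\le e^{1/e}$, the scaled values are at least

$$\frac{L\rho^2\ell_*^c}{9}=\frac{LR^2}{45\,B^{1-c}(2K)^c}\ge\frac{LR^2}{132\,K^c}.$$

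Finally, $BW=2B^{1-c}(2K)^{1+c}\ge K^{1+c}$. So the absolute noise level of the scaled $G_1$ is $L\rho W^{-1/2}\le LRK^{-(1+c)/2}$. ∎

**Proof of Theorem 6.1.** Apply Lemma C.4 with $L/H$ in place of $L$. The resulting function is also $L$-smooth. If $K=N$, use $G_0$. Otherwise $K=N_\delta$, and we use $G_1$, whose absolute noise level is at most $LRN_\delta^{-(1+c)/2}=\delta$. ∎

**Proof of Theorem 6.2.** Use case (I) with $G_0$. By Lemma C.3, every iterate is a state with $\Lambda_k\ge\ell_k^{c-1}$. Here $S(r)=r^{-1-c}$ on $(0,1]$, so (13) reads

$$(\Lambda^+-\Lambda)\ell^{-c}=c(1-c)h,\qquad\Lambda^+\big((\ell^+)^{-c}-\ell^{-c}\big)=c^2h.$$

Adding these equations shows that

$$\Theta_k:=\Lambda_k\ell_k^{-c}=1+c\sum_{j<k}h_j\in[c\,t_k,\;t_k].$$

The bound $\Lambda_k\ge\ell_k^{c-1}$ gives $\ell_k\ge1/\Theta_k$. Therefore

$$f(x^k)\ge\Lambda_k\ell_k\ge\ell_k^c\ge\Theta_k^{-c}\ge t_k^{-c}.$$

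Since $x^k\ge\Lambda_k\ell_k$ on $\{a\ge\ell_k\}$, we also have

$$\|x^k\|^2\ge(\Lambda_k\ell_k)^2S(\ell_k)=\Lambda_k\ell_k\Theta_k\ge\Theta_k^{1-c}\ge c\,t_k^{1-c}.$$

By (11), $\|x^0\|^2\le5/(1-c)$. Apply (15) with $\rho^2=(1-c)R^2/5$. ∎

## Appendix D. Adaptiveness missing proofs

**Proof of Theorem 7.1.** By scaling, assume $L=1$. Put

$$\epsilon=\frac{\alpha^2c}{\ln(eK)}<\alpha^2,\qquad H=\frac2\epsilon,\qquad\alpha_1=\sqrt{\alpha^2-\epsilon},\qquad c_1=\sqrt{c^2+\epsilon}.$$

Apply Lemma C.4 with relative noise level $\alpha_1$, smoothness constant $1/H$, and the given $R$ and $K$. Call the resulting function $\varphi$. Let $G=G_0$ if $K=N$, and $G=G_1$ otherwise. Since $c_1\ge c$, in both cases

$$\|G-\nabla\varphi\|\le\alpha_1\|\nabla\varphi\|+\delta.$$

Add one coordinate $y$, starting from $y^0=0$. With $p=\nabla\varphi(x)$, define

$$f(x,y)=\varphi(x)+\frac{y^2}2,\qquad\widetilde\nabla f(x,y)=\Big(G(x),\ y+\sigma(y)\sqrt\epsilon\,\|p\|\Big),$$

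where $\sigma(y)=1$ for $y\ge0$ and $\sigma(y)=-1$ otherwise. The function $f$ satisfies (2). Condition (3) holds because the error is at most

$$\sqrt{(\alpha_1\|p\|+\delta)^2+\epsilon\|p\|^2}\le\alpha\|p\|+\delta\le\alpha\|\nabla f(x,y)\|+\delta.$$

Suppose $p\ne0$ and a step $h>H$ is taken. Since $h>2$,

$$|y^+|=(h-1)|y|+h\sqrt\epsilon\,\|p\|,\qquad\frac{(y^+)^2-y^2}2\ge\frac{h^2\epsilon}2\|p\|^2>h\|p\|^2.$$

On the other hand, convexity and Lemma C.4 give

$$\varphi(x^+)-\varphi(x)\ge-h\langle p,G(x)\rangle\ge-h\|p\|^2.$$

So such a step strictly increases $f$.

Now consider a monotone run and let $k\le N$. If $h_0,\dots,h_{k-1}\le H$, then Lemma C.4 gives $\varphi(x^k)>\min\varphi$. Hence $p\ne0$, and the next step is also at most $H$. By induction, Lemma C.4 applies for all $k\le N$.

Since $c_1-c\le\epsilon/(2c)$, we have $K^{c_1}\le\sqrt e\,K^c$. Therefore

$$f(x^k,y^k)-f^*\ge\frac{R^2}{132\,H\,K^{c_1}}\ge\frac{\epsilon R^2}{264\sqrt e\,K^c}\ge\frac{\alpha^2c}{440}\cdot\frac{R^2}{K^c\ln(eK)}.\qquad∎$$
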